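# How much information survives dichotomization? A sharp threshold for high-dimensional regression with outcomes of mixed type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression models in which $q$ binary and continuous outcomes arise by thresholding some coordinates of a latent Gaussian vector. We ask what fraction of the latent information about the coefficients $\mathbf B$ and the precision matrix $\Omega$ the outcomes retain as $q$ grows. Let $r$ bound the squared multiple correlation of each thresholded coordinate on the other coordinates. If $r<1/2$, a fraction independent of $q$ is retained in every identifiable direction, with no bound on the largest eigenvalue of the covariance matrix. The threshold is sharp: the worst-case fraction for mean effects is of order $1/\log\log q$ at $r=1/2$ and is $q^{1-2r+o(1)}$ above it. Below the threshold, we also prove that total variation distances between observed laws and between latent laws are equivalent, uniformly in $q$. Consequently, the standard conditions for posterior contraction in Gaussian regression give the same rate, in the same metric, for outcomes of mixed type.

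## 1 Introduction

A joint analysis of several continuous outcomes improves on separate analyses because it can remove the noise that the outcomes share (Zellner, 1962). Ghosh and Deshpande (2025) seek the same benefit when some outcomes are binary. They posit a latent vector $Z\sim\mathcal N_q(\mathbf B^\top x,\Omega^{-1})$, some of whose coordinates are seen only through their signs. How much of the benefit is attainable depends on how much information the signs retain. For the mean of one balanced outcome, the fraction is $2/\pi$ (Cox, 1957).

Joint modeling matters most when many outcomes share the same noise, as in the following settings.

- **Species co-occurrence:** presence indicators for many species load on common unmeasured habitat factors.
- **Disease liabilities:** many diagnoses reflect shared genetic or microbial causes.
- **Spatial and clustered data:** a random effect is seen through many noisy binary readings.

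In each case the largest eigenvalue of $\Sigma=\Omega^{-1}$ can grow with $q$. A linear contrast removes shared noise from $Z$, but it does not remove that noise from the signs. In fact, every method built on marginals of bounded order can lose a factor of $q$ (Lemma 1).

We determine when the full likelihood avoids such a loss. Let $R_k^2$ be the squared multiple correlation of $Z_k$ on the other coordinates. Suppose that the standardized means are bounded and that the smallest eigenvalue of the correlation matrix is bounded below.

If $R_k^2\le r<1/2$ for every binary outcome, then the observed Fisher information for means and covariances jointly is at least a constant times the latent information (Theorem 1). No such constant exists for any $r\ge1/2$, and we find the worst-case rate of loss for mean effects (Theorem 2). Below the threshold the comparison also holds globally, in total variation (Theorem 3). This lets us transfer posterior contraction rates from the Gaussian model to the mixed-type model (Theorem 4).

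Earlier theory restricts the dimension, the spectrum, or the structure of $\Sigma$. Wang et al. (2025) fix $q$. Ghosh and Deshpande (2025) take $q=n^b$ with $b<1/2$, bound the spectrum on both sides, and argue conditionally on the latent variables. We work with the observed likelihood and do not use their results. Fan et al. (2017) and Dirksen et al. (2022) estimate latent correlations from pairs of outcomes. Barber and Kolar (2018) control Gaussian sign vectors in terms of the condition number of $\Sigma$. Cui and Xu (2026) analyze the marginal likelihood with a fixed number of pervasive factors.

The notion closest to ours is the *information preservation* of Fotakis et al. (2021), which asks that coarsening shrink total variation by at most a constant factor. Kalavasis et al. (2026) characterize its qualitative form for means under identity covariance, and assume its quantitative form in their algorithm. Theorem 3 establishes the quantitative form for thresholding, with mean and covariance both unknown. To our knowledge, neither the dimension-free comparison for unstructured, ill-conditioned $\Sigma$ nor the threshold $1/2$ has appeared before.

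Section 2 describes the model and the prior. Section 3 states our results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Modeling Mixed-type Responses

Partition $\{1,\dots,q\}$ into continuous indices $\mathcal C$ and binary indices $\mathcal B$. For $Z\sim\mathcal N_q(\mu,\Sigma)$, we observe
$$Y_k=Z_k\quad(k\in\mathcal C),\qquad Y_k=\mathbb 1(Z_k\ge0)\quad(k\in\mathcal B).$$
In regression, we observe $n$ independent such vectors with means $\mu_i=\mathbf B^\top x_i$.

The scales of the binary coordinates are not identified, and the way they are fixed matters for our comparison. Suppose that all outcomes are binary, with $\sigma_{kk}=1$ and a common correlation in $(0,1)$. Then $Z$ carries information of order $q$ about that correlation. The signs depend on it only through the variance of a single Gaussian factor, so they carry bounded information.

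We therefore fix the diagonal of the *precision* matrix instead. The score of any smooth Gaussian family in which $\omega_{kk}$ is held fixed for $k\in\mathcal B$ has the form
$$f(z)=z^\top Az+a^\top z+a_0,\qquad A=A^\top,\qquad A_{kk}=0\ \ (k\in\mathcal B).$$
We call such quadratics *admissible*. The latent Fisher information is $\operatorname{Var}f(Z)$, and the observed Fisher information is $\operatorname{Var}\mathbb E[f(Z)\mid Y]$.

The following example shows that low-order statistics cannot be used to compare the two.

**Lemma 1 (Low-order statistics lose a factor of $q$).** *Let $q$ be even, let all outcomes be binary, and let $Z_k=\vartheta\,\mathbb 1(k\le q/2)+a_kF+\varepsilon_k$, where $F$ and the $\varepsilon_k$ are independent standard normals. Take $a_k=a$ for $k\le q/2$ and $a_k=a'$ otherwise, with $a,a'\in(0,1)$ and $a^2/a'^2$ irrational. At $\vartheta=0$, the latent information about $\vartheta$ is of order $q$. However, every nonconstant polynomial $T(Y)$ of degree at most $D$ satisfies*
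$$(\partial_\vartheta\mathbb ET)^2/\operatorname{Var}T\le C(a,a',D).$$

The lemma covers linear estimating equations and composite likelihoods of any fixed order. By Theorem 1 below, the full likelihood in this example has information of order $q$.

### 2.1 Prior specification

Theorem 4 applies to general priors on $\Xi=(\mathbf B,\Omega)$ with $\omega_{kk}=1$ for $k\in\mathcal B$. As an example, we use the following version of the spike-and-slab LASSO prior (Ročková and George, 2018; Ghosh and Deshpande, 2025).

Put $\bar n=npq$. Each $\beta_{jk}$, and each $\omega_{kk'}$ with $k<k'$, is drawn independently from
$$\bar n^{-3}\,\mathrm{Laplace}(1)+(1-\bar n^{-3})\,\mathrm{Laplace}(\bar n^4),$$
where the arguments are rates. For $k\in\mathcal C$, we draw $\omega_{kk}\sim\mathrm{Exponential}(1)$ independently. We then condition on $\Omega\succeq\bar n^{-1}I$.

## 3 Theoretical Results

### 3.1 Information retained below the threshold

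We make the following assumptions, with constants $r\in(0,1)$, $\Lambda\ge1$ and $M\ge0$.

- **(A1)** $R_k^2=1-(\sigma_{kk}\omega_{kk})^{-1}\le r$ for every $k\in\mathcal B$.
- **(A2)** The matrix $(\sqrt{\sigma_{jj}\sigma_{kk}}\,\omega_{jk})_{j,k\in\mathcal B}$ has largest eigenvalue at most $\Lambda$.
- **(A3)** $|\mu_k|\le M\sqrt{\sigma_{kk}}$ for every $k\in\mathcal B$.

Assumption (A2) holds if the latent correlation matrix has smallest eigenvalue at least $1/\Lambda$. It excludes near-singularity, which harms sign-based procedures even in fixed dimension (Bickel, 1964). Assumption (A3) keeps prevalences away from zero and one.

None of the assumptions bounds the largest eigenvalue of $\Sigma$ or imposes sparsity. For example, (A1) and (A2) hold with $\Lambda=1/(1-r)$ in every factor model whose communalities are at most $r$, whatever the number of factors.

Let $\mathcal J$ denote the Fisher information matrix of $Y$ for $\mu$. For mean effects, thresholding is no worse than adding independent Gaussian noise.

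**Proposition 1 (Mean effects).** *If $R_k^2<1/2$ for all $k\in\mathcal B$, then*
$$\mathcal J\succeq\{\Sigma+\operatorname{diag}(\bar\kappa_1,\dots,\bar\kappa_q)\}^{-1}.$$
*Here $\bar\kappa_k=0$ for $k\in\mathcal C$. For $k\in\mathcal B$, $\bar\kappa_k$ is finite and depends only on $(\mu_k,\sigma_{kk},\omega_{kk})$. When $\mu_k=0$,*
$$\bar\kappa_k=\frac1{\omega_{kk}}\log\frac{2}{2-\sigma_{kk}\omega_{kk}}.$$

For one balanced outcome this gives $1/(1+\log2)\approx0.59$, against the exact value $2/\pi\approx0.64$. Our main result covers all identifiable directions.

**Theorem 1 (Dimension-free retention of information).** *Under (A1)–(A3) with $r<1/2$, there is a constant $c=c(r,\Lambda,M)>0$ such that every admissible quadratic $f$ satisfies*
$$\operatorname{Var}\mathbb E[f(Z)\mid Y]\ \ge\ c\operatorname{Var}f(Z).$$

Thus, in any regular submodel under our normalization, the information bound for every smooth functional is at most $1/c$ times its bound under full observation.

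We prove Theorem 1 in Sections S1.2–S1.4 in three steps. First, we establish a weighted Poincaré inequality for $Z$ given $Y$, whose weights are integrable when $R_k^2<1/2$. Second, we control the coordinates that fall into small, nearly isolated blocks of $\Omega$. Third, we reach that situation from an arbitrary $\Omega$ by deleting outcomes at random.

### 3.2 Sharpness of the threshold

Fix $r$ and $\Lambda\ge1/(1-r)$. Let $e_q$ be the infimum of $v^\top\mathcal Jv/v^\top\Omega v$ over $v\ne0$ and over all models with at most $q$ outcomes, all binary, that satisfy (A1), (A2) and $\mu=0$.

**Theorem 2 (Phase transition).** *As $q\to\infty$,*
$$e_q\asymp1\quad(r<\tfrac12),\qquad e_q\asymp\frac1{\log\log q}\quad(r=\tfrac12),\qquad e_q=q^{1-2r+o(1)}\quad(r>\tfrac12).$$

In particular, the conclusion of Theorem 1 fails for every $r\ge1/2$. The extremal model has many clusters, and the optimal contrast needs the random effect of every cluster. A cluster with a large effect produces nearly identical signs, which reveal that effect poorly. Such clusters dominate the error exactly when $r\ge1/2$.

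### 3.3 Global comparison

For $P=\mathcal N(\mu,\Sigma)$ and $P'=\mathcal N(\mu',\Sigma')$, put
$$\Delta(P,P')=\max\big\{\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F,\ |\Sigma^{-1/2}(\mu'-\mu)|\big\}.$$
Theorem 1.8 of Arbas et al. (2023), together with Pinsker's inequality, gives $\mathrm{TV}(P,P')\asymp\min\{1,\Delta(P,P')\}$ with absolute constants. Write $P_Y$ for the observed law induced by $P$.

**Theorem 3 (Reverse data processing).** *Let $P$ satisfy (A1)–(A3) with $r<1/2$. Let $P'$ be any nondegenerate Gaussian law, scaled so that $\omega'_{kk}=\omega_{kk}$ for $k\in\mathcal B$. Then, for some $c=c(r,\Lambda,M)>0$,*
$$c\,\mathrm{TV}(P,P')\le\mathrm{TV}(P_Y,P'_Y)\le\mathrm{TV}(P,P').$$

The scaling of $P'$ does not change $P'_Y$, and nothing else is assumed about $P'$. Applying Theorem 2 to small mean shifts shows that $r<1/2$ is again sharp.

### 3.4 Posterior contraction of $\mathbf B$ and $\Omega$

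Let $\Xi_0=(\mathbf B_0,\Omega_0)$ be the true parameter, with $\omega_{0,kk}=1$ for $k\in\mathcal B$. Let $\Delta_i(\Xi)$ be the distance $\Delta$ from the true latent law of observation $i$ to its latent law under $\Xi$. Let $h_n^2$ be the average squared Hellinger distance between *latent* laws.

For a sequence $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$, we assume the following of the prior $\Pi$.

- **(B1)** $\Pi(\max_i\Delta_i\le\epsilon_n)\ge e^{-Kn\epsilon_n^2}$ for some constant $K$.
- **(B2)** For every constant $K'$, there are sets $\Theta_n$ with $\Pi(\Theta_n^c)\le e^{-K'n\epsilon_n^2}$ for large $n$ that can be covered by $e^{O(n\epsilon_n^2)}$ balls of $h_n$-radius $\epsilon_n$.

These are prior mass and entropy conditions of the usual kind. They involve only the fully observed Gaussian model.

**Theorem 4 (Transfer of contraction rates).** *Suppose that every true latent law satisfies (A1)–(A3) with fixed constants and $r<1/2$. Under (B1) and (B2), for a sufficiently large constant $L$,*
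$$\mathbb E_0\,\Pi\Big(\|\Omega_0^{1/2}\Omega^{-1}\Omega_0^{1/2}-I\|_F^2+\frac1n\sum_{i=1}^n\min\{1,|\Omega_0^{1/2}(\mathbf B-\mathbf B_0)^\top x_i|^2\}>L\epsilon_n^2\ \Big|\ \mathbf Y\Big)\to0.$$

**Corollary 1 (Spike-and-slab LASSO).** *Let $s\ge1$ be the sum of $|\mathcal C|$, the number of non-zero entries of $\mathbf B_0$, and the number of non-zero entries above the diagonal of $\Omega_0$. Suppose that $|x_{ij}|\le1$, that the entries of $\mathbf B_0$ and $\Omega_0$ are uniformly bounded, and that $\Omega_0\succeq2\bar n^{-1}I$. Under (A1)–(A3) with $r<1/2$, the conclusion of Theorem 4 holds for the prior of Section 2.1 with*
$$\epsilon_n^2=\frac{s\log(npq)}n,$$
*provided that this tends to zero.*

Ghosh and Deshpande (2025) suggest that the restriction $q=o(\sqrt n)$ is essential. Our assumptions and theirs are not nested, but under ours that restriction is unnecessary. When $s\asymp q$, Corollary 1 needs only $q\log(npq)=o(n)$. For sufficiently sparse binary models it allows $q\gg n$.

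## 4 Discussion

When less than half of the variance of each binary latent coordinate is predictable from the others, the whole benefit of joint modeling survives thresholding, up to a constant factor. Lemma 1 shows that obtaining this benefit can require more than marginals of bounded order.

The same comparison bears on computation. In large samples, the local convergence factor of unpenalized EM is the largest fraction of missing information (Dempster et al., 1977). Under our normalization, Theorem 1 bounds this fraction by $1-c$ uniformly in $q$. Theorem 2 shows that it can approach one when $r\ge1/2$.

Our results have three limitations. The threshold concerns the worst case, and particular models above it may retain a constant fraction. The constant in Theorem 1, unlike the bound in Proposition 1, is not explicit, and our proof gives a very small one. Finally, above the threshold we have determined the rate of loss only for mean effects; covariance directions may lose more.

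## References

Arbas, J., Ashtiani, H., and Liaw, C. (2023). Polynomial time and private learning of unbounded Gaussian mixture models. *ICML*. arXiv:2303.04288.

Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Annals of Statistics*, 46:3422–3450.

Bickel, P. J. (1964). On some alternative estimates for shift in the $p$-variate one sample problem. *Annals of Mathematical Statistics*, 35:1079–1090.

Cordero-Erausquelin, D., Fradelizi, M., and Maurey, B. (2004). The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 214:410–427.

Cox, D. R. (1957). Note on grouping. *Journal of the American Statistical Association*, 52:543–547.

Cui, C. and Xu, G. (2026). Marginal maximum likelihood estimation and asymptotic theory for latent variable models in high dimensions. arXiv:2609.16653.

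Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society B*, 39:1–38.

Dirksen, S., Maly, J., and Rauhut, H. (2022). Covariance estimation under one-bit quantization. *Annals of Statistics*, 50:3538–3562.

Fan, J., Liu, H., Ning, Y., and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *Journal of the Royal Statistical Society B*, 79:405–421.

Fotakis, D., Kalavasis, A., Kontonis, V., and Tzamos, C. (2021). Efficient algorithms for learning from coarse labels. *COLT*.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics*, 35:192–223.

Ghosh, S. and Deshpande, S. K. (2025). High-dimensional regression with outcomes of mixed-type using the multivariate spike-and-slab LASSO. arXiv:2506.13007.

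Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685.

Kalavasis, A., Mehrotra, A., Zampetakis, M., Zhou, F., and Zhu, Z. (2026). Mean estimation from coarse data: characterizations and efficient algorithms. arXiv:2602.23341.

Klartag, B. (2009). A Berry–Esseen type inequality for convex bodies with an unconditional basis. *Probability Theory and Related Fields*, 145:1–33.

Ledoux, M. (2001). Logarithmic Sobolev inequalities for unbounded spin systems revisited. *Séminaire de Probabilités XXXV*, 167–194.

Menz, G. (2014). A Brascamp–Lieb type covariance estimate. *Electronic Journal of Probability*, 19. arXiv:1402.5160.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19:385–403.

Ročková, V. and George, E. I. (2018). The spike-and-slab LASSO. *Journal of the American Statistical Association*, 113:431–444.

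Wang, S.-H., Bai, R., and Huang, H.-H. (2025). Two-step mixed-type multivariate Bayesian sparse variable selection with shrinkage priors. *Electronic Journal of Statistics*, 19:397–457.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, 57:348–368.

---

# Supplementary Materials

## S1 Proofs

Assumptions (A1)–(A3) and Theorems 1–3 are invariant under rescaling of coordinates. Outside the explicit examples and Section S1.7, we therefore take $\sigma_{kk}=1$ for $k\in\mathcal B$. Unless stated otherwise, $r<1/2$, so that $1\le\omega_{kk}\le2$ for $k\in\mathcal B$, and $\Omega_{\mathcal{BB}}\preceq\Lambda I$.

Constants $c,C$ depend only on $(r,\Lambda,M)$ and may change from line to line. We write $\rho=r/(1-r)$ and $\bar\Phi=1-\Phi$, and $\varphi$ is the standard normal density. For random variables, $\|\cdot\|_s$ is the $L^s$ norm. We repeatedly use the equivalence of all $L^s$ norms, $1\le s<\infty$, on Gaussian polynomials of degree at most two, with constants independent of dimension.

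### S1.1 Preliminaries

**Whitening.** Write $Z=\mu+\Sigma^{1/2}X$ with $X$ standard normal, and let $\nu_k$ be the $k$-th column of $\Omega^{1/2}$. By (A2),
$$\sum_{k\in\mathcal B}(\nu_k^\top x)^2\le\Lambda|x|^2\qquad(x\in\mathbb R^q).\tag{1}$$
A quadratic $f$ with matrix $A$ can be written as $X^\top\mathsf AX+\mathsf a^\top X+\text{const}$. Then $A_{jk}=\nu_j^\top\mathsf A\nu_k$ and $\operatorname{Var}f=2\|\mathsf A\|_F^2+|\mathsf a|^2$. Put $w_k(f)=\mathbb E(\partial f/\partial z_k)^2$. Direct calculation and (1) give
$$\mathbb E[\nabla f^\top\Sigma\nabla f]\le2\operatorname{Var}f,\qquad\sum_{k\in\mathcal B}w_k\le2\Lambda\operatorname{Var}f,\qquad\sum_{l\in\mathcal B}A_{kl}^2\le\frac\Lambda4w_k.\tag{2}$$
Applying the first inequality conditionally on $Z_{-k}$ gives
$$\mathbb E\operatorname{Var}(f\mid Z_{-k})\ge w_k/4\qquad(k\in\mathcal B).\tag{3}$$

**Submodels.** For $S\subset\mathcal B$, let $Z^S$ and $Y^S$ consist of the coordinates in $S\cup\mathcal C$. This submodel satisfies (A1)–(A3), because its precision matrix $\Omega^S$ is a Schur complement of $\Omega$.

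Let $\mathsf P_S$ be the projection onto $\{\nu_l:l\in\mathcal B\setminus S\}^\perp$. Observing $Z^S$ is equivalent to observing $\mathsf P_SX$, so $\mathbb E[f\mid Z^S]$ has whitened matrix $\mathsf P_S\mathsf A\mathsf P_S$. The vectors $\nu_k^S=\mathsf P_S\nu_k$ play the role of the $\nu_k$ in the submodel, and they vanish for $k\in\mathcal B\setminus S$. Padding $\Omega^S$ with zeros, we have $\omega^S_{kl}=\nu_l^\top\nu_k^S$. Hence, for $S'\subset S$,
$$\sum_{l\in\mathcal B}(\omega_{kl}^S-\omega_{kl}^{S'})^2\le\Lambda|\nu_k^S-\nu_k^{S'}|^2=\Lambda(\omega_{kk}^S-\omega_{kk}^{S'}).\tag{4}$$

**Scale directions.** For $d\in\mathbb R^{\mathcal B}$, the rescaling $Z_k\mapsto e^{td_k}Z_k$ has score
$$\gamma_d=\sum_{k\in\mathcal B}d_k\{Z_k(\Omega(Z-\mu))_k-1\}.$$
We have $\mathbb E[\gamma_d\mid Y]=0$, and $\mathbb E[\gamma_d\mid Z^S]$ is the corresponding score in the submodel. With $D=\operatorname{diag}(d)$ padded by zeros, Gaussian integration by parts gives $\operatorname{Var}\gamma_d=|d|^2+\mathbb E[Z^\top D\Omega DZ]$. Therefore
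$$\sum_{k\in S}d_k^2\le\operatorname{Var}\mathbb E[\gamma_d\mid Z^S]\le C\sum_{k\in S}d_k^2.\tag{5}$$

For a fixed quadratic $f$, define
$$\mathcal I(S)=\operatorname{Var}\mathbb E[f\mid Y^S],\qquad N(S)=\min_d\operatorname{Var}\mathbb E[f+\gamma_d\mid Z^S].$$
The coefficient of $z_k^2$ in $\mathbb E[\gamma_d\mid Z^S]$ is $d_k\omega^S_{kk}$. So exactly one of the quadratics $\mathbb E[f+\gamma_d\mid Z^S]$ is admissible; call it $\hat f_S$. By (2), passing from the minimizer to $\hat f_S$ changes $(d_k)_{k\in S}$ by a vector of squared length at most $CN(S)$. By (5), there is a constant $C_0$ with
$$\operatorname{Var}\hat f_S\le C_0N(S).\tag{6}$$

### S1.2 A conditional Poincaré inequality and the proof of Proposition 1

For $k\in\mathcal B$, put $m_k=\mathbb E[Z_k\mid Z_{-k}]$, $s_k=\sqrt{\omega_{kk}}(Z_k-m_k)$ and $t_k=-\sqrt{\omega_{kk}}\,m_k$. Then $Y_k=\mathbb 1(s_k\ge t_k)$. The variable $s_k$ is standard normal. It is independent of $t_k$, which is Gaussian with mean $-\sqrt{\omega_{kk}}\mu_k$ and variance $\omega_{kk}-1\le\rho$. Define
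$$T(s,t)=\begin{cases}\int_t^s\bar\Phi/\varphi,&s\ge t,\\[2pt] \int_s^t\Phi/\varphi,&s<t,\end{cases}\qquad\quad\kappa_k=\frac{T(s_k,t_k)}{\omega_{kk}},$$
and set $\kappa_k=0$ for $k\in\mathcal C$. Splitting the integrals at zero gives
$$T(s,t)\le C\{|s|+e^{t^2/2}/(1+|t|)\}.\tag{7}$$
When $r<1/2$ we have $\rho<1$, so $\kappa_k$ has a uniformly bounded moment of some order greater than one. By Hölder's inequality, there is $p_*=p_*(r)\in[2,\infty)$ such that
$$\mathbb E[\kappa_kU^2]\le C\|U\|_{p_*}^2\quad\text{for every random variable }U.\tag{8}$$

**Lemma S1.** *Let $r<1$ be arbitrary. Suppose that, for each value of $Y$, $F$ is a $C^1$ function of $z_{\mathcal B}$, and that $F$ and its gradient have polynomial growth. Suppose that $\partial_kF=\alpha_k+(\Omega\beta)_k$ for $k\in\mathcal B$, where $\alpha$ and $\beta$ are vector-valued functions of $Z$. Then*
$$\mathbb E\operatorname{Var}(F\mid Y)\le\mathbb E\Big[\sum_{k\in\mathcal B}\kappa_k\alpha_k^2+\beta^\top\Omega\beta\Big].$$

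The device of combining Bochner's formula with one-dimensional conditional inequalities appears in Ledoux (2001), Klartag (2009) and Menz (2014). We use it with a Hardy inequality at the threshold.

*Proof.* Fix $Y$. The conditional law $\pi$ of $Z_{\mathcal B}$ has density proportional to $e^{-V}$ on an orthant, with $\nabla^2V=\Omega_{\mathcal{BB}}$. Let $\mathcal Lu=\sum_k\partial_k^2u-\nabla V^\top\nabla u$. Let $u$ range over the smooth compactly supported functions that are even in each coordinate.

On the face $z_k=0$, we have $\partial_ku=0$ and $\partial_k\partial_lu=0$ for $l\ne k$. Integration by parts therefore produces no boundary terms, and gives
$$-\int F\,\mathcal Lu\,d\pi=\int\nabla F^\top\nabla u\,d\pi,\qquad\int(\mathcal Lu)^2d\pi=\int\big(\nabla u^\top\Omega_{\mathcal{BB}}\nabla u+\|\nabla^2u\|_F^2\big)d\pi.$$

The functions $\mathcal Lu$ are dense among the centered functions in $L^2(\pi)$. To see this, let $g$ be orthogonal to all of them, and extend $g$ and $V$ evenly to the whole space. The extension of $V$ is locally Lipschitz. By symmetrization, orthogonality extends to all smooth compactly supported $u$. So the Laplacian of $ge^{-V}$ equals $-\operatorname{div}(ge^{-V}\nabla V)$, which lies in $H^{-1}_{\rm loc}$. Hence $g\in H^1_{\rm loc}$. Testing against $\chi^2g$ for a cutoff $\chi$ gives
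$$\int\chi^2|\nabla g|^2e^{-V}\le4\int g^2|\nabla\chi|^2e^{-V}.$$
Letting the cutoff expand shows that $g$ is constant. Consequently,
$$\operatorname{Var}_\pi F=\sup_u\int\big(2\nabla F^\top\nabla u-\nabla u^\top\Omega_{\mathcal{BB}}\nabla u-\|\nabla^2u\|_F^2\big)d\pi.\tag{9}$$

On $(t,\infty)$, the function $T=T(\cdot,t)$ satisfies $(T'\varphi)'=-\varphi$. So, for smooth compactly supported $g$ with $g(t)=0$,
$$\int_t^\infty\frac{g^2}T\varphi=\int_t^\infty\Big(2g'\,\frac{gT'}T-\frac{g^2T'^2}{T^2}\Big)\varphi\le\int_t^\infty g'^2\varphi.$$
The same holds on $(-\infty,t)$. Applying this to $\partial_ku$ with the other coordinates fixed gives $\int(\partial_k^2u)^2d\pi\ge\int(\partial_ku)^2\kappa_k^{-1}d\pi$.

Let $\phi$ be $\nabla u$ padded with zeros. The integral in (9) is then at most the integral of
$$\sum_{k\in\mathcal B}\Big(2\alpha_k\phi_k-\frac{\phi_k^2}{\kappa_k}\Big)+2\beta^\top\Omega\phi-\phi^\top\Omega\phi\ \le\ \sum_{k\in\mathcal B}\kappa_k\alpha_k^2+\beta^\top\Omega\beta.$$
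Averaging over $Y$ completes the proof. ∎

*Proof of Proposition 1.* The latent score of a mean shift in direction $v$ is $F=v^\top\Omega(Z-\mu)$. Take any bounded $\alpha=\alpha(Z)$ and $\beta=v-\Sigma\alpha$ in Lemma S1. This gives
$$v^\top\mathcal Jv\ge\mathbb E\big[2\alpha^\top v-\alpha^\top\{\Sigma+\operatorname{diag}(\kappa)\}\alpha\big].\tag{10}$$
Set $\bar\kappa_k=\mathbb E\kappa_k$ and $\alpha=\{\Sigma+\operatorname{diag}(\bar\kappa)\}^{-1}v$ to obtain the matrix inequality.

For the formula, let
$$h(t)=\mathbb E\,T(s_k,t)=\int_t^\infty\bar\Phi^2/\varphi+\int_{-\infty}^t\Phi^2/\varphi.$$
Then $h'=(2\Phi-1)/\varphi$ and $h''=2+th'$. The value $h(0)$ is the mean time for a stationary Ornstein–Uhlenbeck process to reach zero. It equals $\int_0^\infty\frac2\pi\arcsin(e^{-x})\,dx=\log2$.

For $t\sim\mathcal N(0,a)$ with $a<1$, Stein's identity gives $\mathbb E[th'(t)]=a\,\mathbb Eh''(t)$. Hence $\frac d{da}\mathbb Eh(t)=\frac12\mathbb Eh''(t)=1/(1-a)$, and so $\mathbb Eh(t)=\log\{2/(1-a)\}$. Take $a=\omega_{kk}-1$. ∎

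By (8), $\bar\kappa_k\le C$. By (1), $\operatorname{diag}(\bar\kappa)\preceq C\Lambda\Sigma$. So there is a constant $c_0>0$ such that
$$\operatorname{Var}\mathbb E[\ell(Z)\mid Y]\ge c_0\operatorname{Var}\ell(Z)\quad\text{for every affine }\ell.\tag{11}$$

### S1.3 Nearly isolated blocks

In this section $f$ is any quadratic. We write $\bar f=\mathbb E[f\mid Y]$, $\tilde f=f-\bar f$, $\bar g=\mathbb E[\nabla f\mid Y]$ and $\mathcal I=\mathcal I(\mathcal B)$.

**Lemma S2.** *$c_0\operatorname{Var}f\le\mathcal I+2\,\mathbb E\big[\tilde f\sum_{k\in\mathcal B}\bar g_kZ_k\big]$.*

*Proof.* We use the following inequality of Cordero-Erausquelin et al. (2004). If a probability density $e^{-V}$ satisfies $\nabla^2V\succeq I$ and $\mathbb E\nabla h=0$, then $\operatorname{Var}h\le\frac12\mathbb E|\nabla h|^2$. For polynomial $h$, it extends to Gaussians restricted to an orthant, by approximation with convex penalties.

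Apply it, after whitening, to the law of $Z_{\mathcal B}$ given $Y$, with $h=f-\bar g^\top Z$. Since $\Omega_{\mathcal{BB}}^{-1}$ padded with zeros is at most $\Sigma$,
$$\operatorname{Var}(f\mid Y)-2\operatorname{Cov}(f,\bar g^\top Z\mid Y)\le\operatorname{Var}(h\mid Y)\le\tfrac12\mathbb E\big[|\Sigma^{1/2}(\nabla f-\bar g)|^2\mid Y\big].$$
Each coordinate of $\Sigma^{1/2}\nabla f$ is affine. By (11) and (2), the right side has expectation at most $(1-c_0)\operatorname{Var}f$. Finally, $\mathbb E\operatorname{Var}(f\mid Y)=\operatorname{Var}f-\mathcal I$. ∎

For $k\in\mathcal B$, put $\mathcal D_k=\mathcal I(\mathcal B)-\mathcal I(\mathcal B\setminus k)=\mathbb E\operatorname{Var}(\bar f\mid Y_{-k})$.

**Lemma S3.** *There is a constant $C_1$ such that, for every integer $b\ge1$, there are $\eta>0$ and $C_b<\infty$, depending only on $(b,r,\Lambda,M)$, with the following property. Let $G$ be a union of disjoint blocks $J\subset\mathcal B$, each satisfying*
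$$|J|\le b,\qquad\sum_{k\in J}\sum_{l\in\mathcal B\setminus J}\omega_{kl}^2\le\eta.$$
*Then every quadratic $f$ satisfies*
$$\operatorname{Var}f\le C_1\sum_{k\in\mathcal B\setminus G}w_k(f)+C_b\Big(\mathcal I+\sum_{k\in\mathcal B}\mathcal D_k+\sum_{k\in G}A_{kk}^2\Big).$$

It is essential below that $C_1$ does not depend on $b$.

*Proof.* Normalize $\operatorname{Var}f=1$. We bound the expectation in Lemma S2. We use throughout that $|\mathbb E[\tilde fF]|\le\{\mathbb E\operatorname{Var}(F\mid Y)\}^{1/2}$, and that $\|\bar g_k\|_s\le C_s\sqrt{w_k}$ for every finite $s$.

For a block $J$, put $w_J=\sum_{k\in J}w_k$ and
$$m_J=\mathbb E[Z_J\mid Z_{-J}]=Z_J-\Omega_{JJ}^{-1}(\Omega(Z-\mu))_J,\qquad\hat m_J=\mathbb E[m_J\mid Y_{-J}].$$
The residual $U_J=Z_J-m_J\sim\mathcal N(0,\Omega_{JJ}^{-1})$ is independent of $Z_{-J}$. Moreover, $b^{-1}I\preceq\Omega_{JJ}\preceq\Lambda I$.

*Step 1: truncation.* Let $E_J=\{\mathbb E[|m_J|^2\mid Y_{-J}]\le L^2\}$, so that $\mathbb P(E_J^c)\le b(1+M^2)/L^2$. Lemma S1 with $\beta=0$, followed by (8), Hölder's inequality and (2), gives
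$$\Big|\mathbb E\Big[\tilde f\sum_{k\in\mathcal B\setminus G}\bar g_kZ_k\Big]\Big|\le C\Big(\sum_{k\in\mathcal B\setminus G}w_k\Big)^{1/2},$$
$$\Big|\mathbb E\Big[\tilde f\sum_J\mathbb 1_{E_J^c}\,\bar g_J^\top Z_J\Big]\Big|\le C\max_J\mathbb P(E_J^c)^{1/(2p_*)}.$$
These constants do not depend on $b$. Fix $L=L(b)$ so that the second bound is at most $c_0/16$. It remains to bound $\sum_J\mathbb E[\tilde f\,\mathbb 1_{E_J}\bar g_J^\top Z_J]$.

On $E_J$, we have $|m_J|\le2L$ with conditional probability at least $3/4$. So each of the $2^{|J|}$ values of $Y_J$ has probability at least $c_b>0$ given $Y_{-J}$. This has two consequences.

First, $\zeta_J=\mathbb 1_{E_J}\max_{y_J}|\bar g_J(y_J,Y_{-J})|$ is at most $C_b\,\mathbb E[|\bar g_J|\mid Y_{-J}]$. Hence $\|\zeta_J\|_s\le C_{b,s}\sqrt{w_J}$ for every finite $s$.

Second, comparison with the uniform law on $\{0,1\}^J$ gives
$$\mathbb E[\mathbb 1_{E_J}\operatorname{Var}(\bar f\mid Y_{-J})]\le C_b\sum_{k\in J}\mathcal D_k.\tag{12}$$

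*Step 2: orthogonalization within a block.* Let $\mathcal Q$ be the space of quadratics on $\mathbb R^J$ with no squared terms, normed by their coefficients. It is invariant under translation.

Under any nondegenerate Gaussian law, a member $g\in\mathcal Q$ that is orthogonal to all functions of the signs must vanish. Indeed, such a $g$ is centered, so it is the score of a curve of Gaussian laws along which all orthant probabilities are stationary. The univariate margins show that the standardized means are stationary. The bivariate margins then show that the correlations are stationary, because the derivative of a bivariate orthant probability in the correlation is a non-zero density. Thus $g$ is a scale score. Having no squared terms, it is zero.

By duality, every linear functional on $\mathcal Q$ has the form $g\mapsto\mathbb E[\chi g]$ for some function $\chi$ of the signs. The solution of minimal norm depends continuously on the Gaussian law. By compactness, it is bounded by $C_b$ times the norm of the functional, uniformly over means of length at most $L$ and precision matrices with spectrum in $[b^{-1},\Lambda]$.

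For fixed $Y_{-J}$, we may therefore choose a function $\chi_J$ of $Y_J$ such that
$$\psi_J=\mathbb 1_{E_J}\bar g_J^\top Z_J-\chi_J,$$
viewed as a function of $z_J$, is orthogonal to $\mathcal Q$ under $\mathcal N(\hat m_J,\Omega_{JJ}^{-1})$ and satisfies $|\psi_J(z)|\le C_b\zeta_J(1+|z|)$. Since $\chi_J$ is a function of $Y$, we have $\mathbb E[\tilde f\chi_J]=0$. So we must bound $\sum_J\mathbb E[\tilde f\psi_J]$.

For $g\in\mathcal Q$ and fixed $Y_{-J}$, let $\Psi_{J,g}(m)=\mathbb E_{U_J}[\psi_J(m+U_J)\,g(U_J)]$. This function vanishes at $\hat m_J$. Differentiating the Gaussian density shows that its gradient is at most $C_b\zeta_J\|g\|(1+|m|)$. The coordinates of $\nabla\Psi_{J,1}$ are themselves of the form $\Psi_{J,g}$ with $g$ linear. With $\delta_J=|m_J-\hat m_J|(1+|m_J|)$, it follows that
$$|\Psi_{J,g}(m_J)|\le C_b\|g\|\zeta_J\delta_J,\qquad|\nabla\Psi_{J,1}(m_J)|\le C_b\zeta_J\delta_J.\tag{13}$$

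The vector $m_J$ is affine in $Z_{-J}$, with coefficient matrix $-\Omega_{JJ}^{-1}\Omega_{J,-J}$. Lemma S1, applied in the submodel $\mathcal B\setminus J$, gives $\mathbb E|m_J-\hat m_J|^2\le C_b\eta$. Each moment of $m_J$ is bounded in terms of $b$ and $M$. By interpolation, $\|\delta_J\|_s=o(1)$ for each finite $s$. Here and below, $o(1)$ tends to zero with $\eta$, uniformly for fixed $b$.

*Step 3: three terms.* Put $\Psi_J=\Psi_{J,1}(m_J)=\mathbb E[\psi_J\mid Z_{-J}]$. Then
$$\mathbb E[\tilde f\psi_J]=\mathbb E[\tilde f\Psi_J]+\mathbb E[f(\psi_J-\Psi_J)]-\mathbb E[\bar f(\psi_J-\Psi_J)].$$

For the first term, apply Lemma S1 to $\sum_J\Psi_J$. Take $\alpha_J=\nabla\Psi_{J,1}(m_J)$ and $\beta_J=-\Omega_{JJ}^{-1}\alpha_J$, with both zero outside $G$. By (8), (13) and (2),
$$\Big|\sum_J\mathbb E[\tilde f\Psi_J]\Big|^2\le C_b\sum_J\|\zeta_J\delta_J\|_{p_*}^2\le o(1)\sum_Jw_J=o(1).$$

The second term equals $\mathbb E[(f-\mathbb E[f\mid Z_{-J}])\psi_J]$. Given $Z_{-J}$, we can write
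$$f-\mathbb E[f\mid Z_{-J}]=g(U_J)+\sum_{k\in J}A_{kk}U_{J,k}^2,$$
where $g\in\mathcal Q$ and $\|g\|\le C_b(|\mathbb E[\nabla_Jf\mid Z_{-J}]|+\|A_{JJ}\|_F)$. By (2), this bound has $L^2$ norm at most $C_b\sqrt{w_J}$. By (13), the second term is in absolute value at most
$$o(1)\,w_J+C_b\sqrt{w_J}\Big(\sum_{k\in J}A_{kk}^2\Big)^{1/2}.$$

In the third term we may replace $\bar f$ by $\mathbb 1_{E_J}(\bar f-\mathbb E[\bar f\mid Y_{-J}])$. By (12), it is in absolute value at most $C_b\sqrt{w_J}(\sum_{k\in J}\mathcal D_k)^{1/2}$.

Sum over blocks using Cauchy–Schwarz and (2). Choose $\eta$ so that the $o(1)$ terms total at most $c_0/16$. Lemma S2 then yields
$$\frac{3c_0}4\le\mathcal I+C\Big(\sum_{k\in\mathcal B\setminus G}w_k\Big)^{1/2}+C_b\Big(\sum_{k\in G}A_{kk}^2\Big)^{1/2}+C_b\Big(\sum_{k\in\mathcal B}\mathcal D_k\Big)^{1/2}.$$
Square this inequality and use $\mathcal I\le1$. ∎

### S1.4 Proof of Theorem 1

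Fix an admissible $f$, and write $\mathcal I=\mathcal I(\mathcal B)$. By (6), it suffices to show that $N(\mathcal B)\le C\mathcal I$.

We construct decreasing random sets $S_t\subset\mathcal B$, independent of $Z$ and with $S_0=\mathcal B$, such that for every integer $u\ge0$,
$$ce^{-6u}N(\mathcal B)\ \le\ \mathbb EN(S_u)\ \le\ e^{-7u}N(\mathcal B)+C\mathcal I.\tag{14}$$
Taking $u$ to be a large constant then proves the theorem.

#### (1) The deletion process

Choose constants in the following order.

1. Choose $\Gamma$ with $C_0e^{-\Gamma/(4C_1)}\le e^{-7}/2$, and put $\delta=e^{-4\Gamma}/2$.
2. Choose an integer $b$ with $e^{-b}\le\delta$.
3. Take $\eta$ and $C_b$ from Lemma S3, and put $\eta'=\eta/(4b)$.
4. Choose $\epsilon\in(0,1)$ with $4\Lambda\epsilon^2<\eta'$, $4\epsilon^2\le\delta\eta'$ and $2\Lambda C_0C_b\epsilon^2\le e^{-7}/2$.

All of these depend only on $(r,\Lambda,M)$.

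Divide time into *epochs* $[u,u+1)$. At the start of each epoch, form the graph $\mathcal H_u$ on $S_u$ that joins distinct $k$ and $l$ when $|\omega^{S_u}_{kl}|>\epsilon$. Call a connected component $J$ *isolated* if
$$|J|\le b\qquad\text{and}\qquad\sum_{l\in S_u\setminus J}(\omega^{S_u}_{kl})^2\le\eta'\quad\text{for every }k\in J.$$
An isolated component is *intact* at time $t\in[u,u+1)$ if $|\nu_k^{S_t}-\nu_k^{S_u}|\le\epsilon$ for all of its members. Deleting $k$ moves its vector by at least one, so an intact component has lost no members. Let $G_t$ be the union of the intact components.

Give each coordinate two independent Poisson clocks, of rates $1$ and $\Gamma$. A ring of the first clock deletes the coordinate. A ring of the second deletes it unless it currently belongs to $G_t$. Thus a surviving coordinate $k$ is deleted at rate
$$\lambda_k(t)=1+\Gamma\,\mathbb 1(k\notin G_t).$$

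#### (2) The upper bound in (14)

Within the epoch $[u,u+1)$, let $f_t=\mathbb E[\hat f_{S_u}\mid Z^{S_t}]$ and $V_t=\operatorname{Var}f_t$, both computed with the sets held fixed. By (4), each intact component satisfies
$$\sum_{k\in J}\sum_{l\in S_t\setminus J}(\omega_{kl}^{S_t})^2\le b(2\eta'+2\Lambda\epsilon^2)\le\eta.$$
So Lemma S3 applies in the submodel $S_t$ with $G=G_t$.

Let $\mathsf A$ be the whitened matrix of $\hat f_{S_u}$. Since $\hat f_{S_u}$ is admissible, the coefficient of $z_k^2$ in $f_t$ is
$$(\nu_k^{S_t}-\nu_k^{S_u})^\top\mathsf A(\mathsf P_{S_t}+\mathsf P_{S_u})\nu_k.$$
By (1), the squares of these coefficients sum over $G_t$ to at most $4\Lambda\epsilon^2\|\mathsf A\|_F^2\le2\Lambda\epsilon^2V_u$.

Put $\mathcal D(t)=\sum_{k\in S_t}\{\mathcal I(S_t)-\mathcal I(S_t\setminus k)\}$. Scale scores do not affect $\mathcal I(\cdot)$, and $\mathcal I(S_t)\le\mathcal I$. Lemma S3 therefore gives
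$$V_t\le C_1\sum_{k\in S_t\setminus G_t}w_k(f_t)+C_b\{\mathcal I+\mathcal D(t)+2\Lambda\epsilon^2V_u\}.$$
By (3), deleting $k$ lowers $V_t$ by at least $w_k(f_t)/4$. With $a=\Gamma/(4C_1)$, it follows that
$$\frac d{dt}\mathbb EV_t\le-a\,\mathbb EV_t+aC_b\{\mathcal I+\mathbb E\mathcal D(t)+2\Lambda\epsilon^2\mathbb EV_u\}.$$

All deletion rates are at least one, so $-\frac d{dt}\mathbb E\mathcal I(S_t)\ge\mathbb E\mathcal D(t)$. Hence $\int\mathbb E\mathcal D(t)\,dt\le\mathcal I$. Now integrate the differential inequality over the epoch. At its start, $V_u\le C_0N(S_u)$. At its end, $V$ is at least $N(S_{u+1})$. Thus
$$\mathbb EN(S_{u+1})\le C_0(e^{-a}+2\Lambda C_b\epsilon^2)\,\mathbb EN(S_u)+C_b(1+a)\mathcal I\le e^{-7}\,\mathbb EN(S_u)+C\mathcal I.$$
Iterating gives the upper bound.

#### (3) The fast clock is rarely active

Let $K_j$ be the number of epochs during which $j\in S_t\setminus G_t$ at some time. We claim that
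$$\mathbb Ee^{4\Gamma K_j}\le C.\tag{15}$$
The proof is an energy-increment argument, in the spirit of the pinning lemma of Montanari (2008).

Say that $k$ *moves* in epoch $u$ if $|\nu_k^{S_{u+1}}-\nu_k^{S_u}|>\epsilon$. By the equality in (4), each coordinate moves in at most $2/\epsilon^2$ epochs.

Next we show that the union of all the graphs $\mathcal H_u$ has bounded degree. Fix $k$, and group the times $u$ by the value of $\lfloor4\Lambda\omega_{kk}^{S_u}/\epsilon^2\rfloor$. There are at most $1+8\Lambda/\epsilon^2$ groups. By (4), the rows $(\omega^{S_u}_{kl})_{l\in\mathcal B}$ within a group differ from the first such row by at most $\epsilon/2$ in each entry. That first row has squared norm at most $2\Lambda$, so at most $8\Lambda/\epsilon^2$ of its entries exceed $\epsilon/2$ in absolute value. The degree of $k$ in the union is therefore at most $(1+8\Lambda/\epsilon^2)^2$.

Consider the epochs with $j\in S_u$. Call such an epoch *eventful* if some vertex within distance $b$ of $j$ in $\mathcal H_u$ moves. By the last two paragraphs, the number of eventful epochs is at most a deterministic constant $R$.

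Call an epoch *exposed* if the component of $j$ is not isolated. The distance $|\nu_k^{S_t}-\nu_k^{S_u}|$ is nondecreasing in $t$, so every epoch counted by $K_j$ is exposed or eventful.

Given the past, an exposed epoch is eventful with probability at least $1-\delta$. There are two cases.

- *The component has more than $b$ vertices.* Then at least $b$ vertices lie within distance $b$ of $j$. One of them is deleted with probability at least $1-e^{-b}$.
- *The component $J$ has at most $b$ vertices.* Then some $k\in J$ has $s=\sum_{l\in S_u\setminus J}(\omega_{kl}^{S_u})^2>\eta'$, and each term is at most $\epsilon^2$. The rate-one clocks ring independently, each with probability greater than $1/2$. By Chebyshev's inequality, the terms whose clocks ring sum to at least $s/4$, except with probability at most $4\epsilon^2/s\le\delta$. On that event, (4) gives $\Lambda|\nu_k^{S_{u+1}}-\nu_k^{S_u}|^2\ge\eta'/4>\Lambda\epsilon^2$, so $k$ moves.

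The number of exposed epochs is therefore stochastically dominated by a sum of $R+1$ independent geometric variables with success probability $1-\delta$. Since $\delta e^{4\Gamma}=1/2$, we obtain $\mathbb Ee^{4\Gamma K_j}\le e^{4\Gamma R}(2e^{4\Gamma})^{R+1}$. This proves (15).

#### (4) The lower bound in (14)

We use a martingale version of the weights of Horvitz and Thompson (1952):
$$H_k(t)=\mathbb 1(k\in S_t)\exp\int_0^t\lambda_k(s)\,ds.$$
These are martingales of finite variation with mean one. They have no common jumps, so $H_jH_k$ is also a martingale for $j\ne k$. Put $H_k^*=\sup_{t\le u}H_k(t)$. Then $H_k^*\le e^{u+\Gamma K_k}$, so (15) and Cauchy–Schwarz give
$$\|H_k^*\|_4\le Ce^u,\qquad p_k:=\mathbb P(k\in S_u)\ge\frac1{\mathbb EH_k(u)^2}\ge ce^{-2u}.\tag{16}$$

We first show that every fixed quadratic $h$ satisfies
$$\operatorname{Var}h\le Ce^{4u}\,\mathbb E\operatorname{Var}\mathbb E[h\mid Z^{S_u}],\tag{17}$$
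where the outer expectation is over $S_u$. Let $A$ be the matrix of $h$, and write
$$h=h_0+\sum_kZ_k(A_{kk}Z_k+\ell_k)+2\sum_{j<k}A_{jk}Z_jZ_k.$$
Here the sums run over $\mathcal B$, $h_0$ depends only on $Z_{\mathcal C}$, and each $\ell_k$ is affine in $Z_{\mathcal C}$. Define
$$h_t=h_0+\sum_kH_k(t)Z_k(A_{kk}Z_k+\ell_k)+2\sum_{j<k}A_{jk}H_j(t)H_k(t)Z_jZ_k\qquad(t>0).$$
Then $h_t$ is a function of $Z^{S_t}$. It is a martingale started at $h$, with values in the Hilbert space of square-integrable functions of $Z$. Denote the norm of that space by $\|\cdot\|_Z$.

When $k$ is deleted, $h_t$ jumps by $-H_k(t-)Z_kL_k(t-)$, where
$$L_k(t)=A_{kk}Z_k+\ell_k+2\sum_{j\ne k}A_{jk}H_j(t)Z_j.$$
Moment equivalence gives $\|Z_kL_k\|_Z\le C\|L_k\|_Z$.

The process $L_k$ is also a martingale. It starts at $\partial_kh-A_{kk}Z_k$, which has squared norm at most $Cw_k(h)$ by (2). Its quadratic variation up to time $u$ is at most $C\sum_jA_{jk}^2H_j^{*2}$. The Burkholder–Davis–Gundy inequality in Hilbert space, with (16) and (2), gives
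$$\big\|\sup_{t\le u}\|L_k(t)\|_Z\big\|_4^2\le Ce^{2u}w_k(h).$$
Each coordinate is deleted at most once. Summing the squared jumps therefore gives
$$\mathbb E\|h_u-h\|_Z^2\le C\sum_k\|H_k^*\|_4^2\,e^{2u}w_k(h)\le Ce^{4u}\operatorname{Var}h.$$
By the martingale property,
$$\operatorname{Var}h=\mathbb E\operatorname{Cov}(h,h_u)=\mathbb E\operatorname{Cov}(\mathbb E[h\mid Z^{S_u}],h_u).$$
Cauchy–Schwarz now proves (17).

It remains to handle the dependence on $S$ of the minimizer $d(S)$ in the definition of $N(S)$. Let $S$ and $S'$ be independent copies of $S_u$. Conditioning on $Z^{S\cap S'}$ and using (5) gives
$$\sum_{k\in S\cap S'}\{d_k(S)-d_k(S')\}^2\le2N(S)+2N(S').$$
Taking expectations, $\sum_kp_k^2\operatorname{Var}(d_k(S)\mid k\in S)\le2\,\mathbb EN(S)$. Put $\bar d_k=\mathbb E[d_k(S)\mid k\in S]$. By (16),
$$\mathbb E\sum_{k\in S}\{d_k(S)-\bar d_k\}^2\le Ce^{2u}\,\mathbb EN(S).$$
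So, by (5), the fixed quadratic $h=f+\gamma_{\bar d}$ satisfies $\mathbb E\operatorname{Var}\mathbb E[h\mid Z^S]\le Ce^{2u}\,\mathbb EN(S)$. Then (17) gives
$$N(\mathcal B)\le\operatorname{Var}h\le Ce^{6u}\,\mathbb EN(S_u).$$
This completes the proof of (14) and of Theorem 1. ∎

### S1.5 Proof of Theorem 2

The case $r<1/2$ follows from (11). Let $r\ge1/2$, so that $\rho\ge1$.

**Lower bound.** Put $x^2=2r\log q$, so that $\mathbb P(|t_k|>x)\le\epsilon:=2q^{r-1}$. By (7),
$$\mathbb E[\kappa_k\mathbb 1(|t_k|\le x)]\le C+C\int_0^x\frac{e^{(1-1/\rho)t^2/2}}{1+t}\,dt\le\ell.$$
Here $\ell=C'\log\log q$ if $r=1/2$ and $\ell=C'q^{2r-1}$ if $r>1/2$, with $C'$ a large constant.

Let $\|y\|_*^2=y^\top(\Sigma+\ell I)y$. Given $v$, put $a=(\Sigma+\ell I)^{-1}v$ and $Q=a^\top v=\|a\|_*^2$. Then $Q\ge\ell|a|^2$. Let $a'_k=a_k\mathbb 1(|t_k|>x)$. Since $\Sigma$ has unit diagonal, for large $q$ we have
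$$\mathbb E\|a'\|_*\le\mathbb E\sum_k|a'_k|+\sqrt\ell\,\mathbb E|a'|\le\big(\epsilon\sqrt{q/\ell}+\sqrt\epsilon\big)\sqrt Q\le\sqrt Q/8.$$
Also $\mathbb E\sum_k\kappa_k(a_k-a_k')^2\le\ell|a|^2\le Q$. By Markov's inequality, the event
$$E=\Big\{\|a'\|_*\le\sqrt Q/2,\ \ \sum_k\kappa_k(a_k-a_k')^2\le4Q\Big\}$$
has probability at least $1/2$.

Take $\alpha=\mathbb 1_E(a-a')/16$ in (10), which holds for every $r<1$. On $E$, the integrand is at least $Q/16-(9/4+4)Q/256\ge Q/32$. Hence
$$v^\top\mathcal Jv\ge\frac Q{64}\ge\frac{v^\top\Omega v}{64(1+\Lambda\ell)}.$$

**Upper bound.** Let $W_1,\dots,W_m$ be independent $\mathcal N(0,\rho)$ variables, and put $W_0=m^{-1/2}\sum_{g\ge1}W_g$. With independent standard normal noise, define
$$Z_{gl}=\vartheta\,\mathbb 1(g=0)+W_g+\varepsilon_{gl},\qquad0\le g\le m,\quad1\le l\le h.$$
All variances equal $1/(1-r)$ and $\Sigma\succeq I$, so (A1) and (A2) hold. The contrast of cluster means $\bar Z_0-m^{-1/2}\sum_{g\ge1}\bar Z_g$ has law $\mathcal N(\vartheta,2/h)$. So the latent information about $\vartheta$ is at least $h/2$.

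Set $\vartheta=0$, and let $\mathsf s_g$ be the score for $W_g$ of the signs in cluster $g$. Given $W=(W_1,\dots,W_m)$, these scores are independent and centered. Their variances are
$$h\,\frac{\varphi^2}{\Phi\bar\Phi}(W_g)\le Ch\,\iota(W_g),\qquad\iota(w)=(1+w^2)^{1/2}e^{-w^2/2}.$$

The observed score for $\vartheta$ is $\mathbb E[\mathsf s_0\mid Y]$. Let $\psi$ be a bounded smooth vector field on $\mathbb R^m$ with bounded derivative and $\sum_g\psi_g=\sqrt m$. Integration by parts in the joint density of $(W,Y)$ gives
$$\mathbb E[\mathsf s_0\mid Y]=\mathbb E\Big[\frac{\psi^\top W}\rho-\operatorname{div}\psi-\sum_{g\ge1}\psi_g\mathsf s_g\ \Big|\ Y\Big].$$
So the observed information is at most
$$\mathbb E\Big[\frac{|\psi|^2}\rho+\|\nabla\psi\|_F^2+Ch\sum_{g\ge1}\iota(W_g)\psi_g^2\Big].\tag{18}$$

For a large $K$, let $\chi=1/(\iota+1/K)$. Then $1/2\le\chi\le K$, and
$$|\chi'(w)|/\chi(w)\le|w|\min\{1,K\iota(w)\}\le C\sqrt{\log K}.$$
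Let $\bar\chi$ be the average of $\chi(W_1),\dots,\chi(W_m)$, and take $\psi_g=\chi(W_g)/(\sqrt m\,\bar\chi)$. The quotient rule gives $\|\nabla\psi\|_F^2\le C|\psi|^2\log K$. With $h=\lceil K\log K\rceil$, (18) is at most
$$Ch\,\mathbb E\sum_g\psi_g^2/\chi(W_g)=Ch\,\mathbb E[1/\bar\chi].$$

Put $a_K=\mathbb E\chi(W_1)$ and $m=\lceil8K\log K/a_K\rceil$. Chernoff's bound gives $\mathbb P(\bar\chi\le a_K/2)\le1/K$, so $\mathbb E[1/\bar\chi]\le4/a_K$. The ratio of observed to latent information is therefore at most $C/a_K$.

If $\rho=1$, then $a_K\ge c\int_0^{\sqrt{2\log K}}(1+w^2)^{-1/2}dw\ge c\log\log K$. If $\rho>1$, then $a_K\ge\frac K2\mathbb P\{\iota(W_1)\le1/K\}=K^{1-1/\rho-o(1)}$.

In both cases the number of outcomes is $(m+1)h\le K^{1+1/\rho+o(1)}=K^{1/r+o(1)}$. So we may take $K=q^{r-o(1)}$. Since $r(1-1/\rho)=2r-1$, the upper bounds follow. ∎

### S1.6 Proof of Theorem 3

For a Gaussian law $Q$ and $d\in\mathbb R^{\mathcal B}$, let $e^dQ$ be the law obtained by multiplying coordinate $k$ by $e^{d_k}$. Put $\delta=\mathrm{TV}(P_Y,P'_Y)$ and
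$$\varrho(S)=\inf_d\mathrm{TV}\big(P^S,(e^dP')^S\big),$$
where the superscript denotes the law of $Z^S$. We show by induction on $|S|$ that $\varrho(S)\le C\delta$ whenever $\delta$ is below a small constant.

Suppose that $\Delta=\Delta(P,Q)$ is small, and let $f=\log(dQ/dP)$. Diagonalizing the two covariance matrices simultaneously gives the standard estimates
$$\operatorname{Var}_Pf\asymp\Delta^2,\qquad|\mathbb E_Pf|+\mathbb E_Pf^2+\mathbb E_Qf^2\le C\Delta^2.\tag{19}$$

*Step 1: rescaling.* Integrating (5) along the path $t\mapsto e^{td}P$ gives $\mathrm{TV}(P,e^dP)\le C|d|$. If $\mathrm{TV}(P,Q)$ is small, then (2) and (19) give
$$\sum_{k\in\mathcal B}(\omega_{kk}^Q-\omega_{kk})^2\le C\,\mathrm{TV}(P,Q)^2.$$
This has two consequences, valid in every submodel.

- If $\mathrm{TV}(P,Q)$ is small, then the rescaling $Q^\circ$ of $Q$ that matches $\omega_{kk}$ for $k\in\mathcal B$ satisfies $\mathrm{TV}(P,Q^\circ)\le C\,\mathrm{TV}(P,Q)$.
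- If $\mathrm{TV}(P,e^dP)$ is small, then $|d|\le C\,\mathrm{TV}(P,e^dP)$.

*Step 2: the local inequality.* Suppose that $\varrho(S)$ is below a small constant, and work in the submodel $S$. By Step 1, the matched rescaling $Q^\circ$ of $P'$ is at a small distance $\Delta$ from $P$. Its log-likelihood ratio $f$ is admissible.

Let $F=\mathbb E[f-\mathbb Ef\mid Y^S]$. Theorem 1 gives $\|F\|_2\ge c\Delta$, and moment equivalence gives $\|F\|_4\le C\Delta$. Hence $\|F\|_1\ge\|F\|_2^3/\|F\|_4^2\ge c\Delta$. Since $|e^f-1-f|\le f^2(1+e^f)$, (19) yields
$$2\delta\ge\|\mathbb E[e^f-1\mid Y^S]\|_1\ge c\Delta-C\Delta^2.$$
So there are constants $c_2$ and $C_2$ such that
$$\varrho(S)\le c_2\quad\Longrightarrow\quad\varrho(S)\le\mathrm{TV}(P^S,Q^\circ)\le C_2\delta.\tag{20}$$

*Step 3: gluing.* Let $k_1,k_2,k_3\in S$ be distinct, and suppose that $\varrho(S\setminus k_i)<\epsilon$ for each $i$, with $\epsilon$ small. We claim that $\varrho(S)\le C\epsilon$.

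Choose $d^i$ achieving distance less than $\epsilon$ on $S\setminus k_i$. On $S\setminus\{k_i,k_j\}$, the triangle inequality gives $\mathrm{TV}(P,e^{d^i-d^j}P)\le2\epsilon$. By Step 1, $d^i$ and $d^j$ differ there by at most $C\epsilon$ in Euclidean norm.

Let $d$ equal $d^1$ off $k_1$ and $d^2$ at $k_1$. Then $d$ is within $C\epsilon$ of $d^i$ on $S\setminus k_i$ for each $i$. So $e^dP'$ is within $C\epsilon$ of $P$ in total variation on each of the three submodels.

Now whiten with respect to $P^S$. The differences between the means and between the covariance matrices of $e^dP'$ and $P$ have compressions of norm at most $C\epsilon$ on each of the three hyperplanes $(\nu_{k_i}^S)^\perp$. Here we use the Euclidean and Frobenius norms.

The Gram matrix of the three normals has spectrum in $[1/3,\Lambda]$. Take their dual basis within their span, together with an orthonormal basis of the orthogonal complement. This basis has bounded condition number, and any two of its vectors lie in a common one of the three hyperplanes. So the uncompressed differences also have norm at most $C\epsilon$. This proves the claim.

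*Step 4: the case $|S|\le2$.* We show that $\varrho(S)\to0$ uniformly as $\delta\to0$. Apply a common affine map so that $Z_{\mathcal C}$ is standard normal under $P$. Rescale the binary coordinates under $P'$ to unit variance. We compare the parameters in turn.

- The two laws of $Z_{\mathcal C}$ are within $C\delta$ in the distance $\Delta$.
- Since $\mathbb P(Y_k=1)=\Phi(\mu_k)$ and $|\mu_k|\le M$, we have $\mu'_k-\mu_k\to0$.
- For a unit vector $v$, $\operatorname{Cov}(v^\top Z_{\mathcal C},Y_k)=\varphi(\mu_k)\,v^\top\Sigma_{\mathcal Ck}$. By Cauchy–Schwarz, this covariance differs between the two laws by $O(\sqrt\delta)$, uniformly in $v$. So $|\Sigma'_{\mathcal Ck}-\Sigma_{\mathcal Ck}|\to0$.
- A bivariate orthant probability is continuous in its parameters and strictly increasing in the correlation on $[-1,1]$. By compactness, $\sigma'_{jk}-\sigma_{jk}\to0$ for $j,k\in S$.

In these coordinates, the block inversion formula and (A2) show that the precision matrix of $P^S$ has bounded norm. Hence $\varrho(S)\to0$.

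*Conclusion.* Let $\delta$ be below a sufficiently small constant. Step 4 and (20) give $\varrho(S)\le C_2\delta$ for $|S|\le2$. For larger $S$, the induction hypothesis and Step 3 give $\varrho(S)\le CC_2\delta\le c_2$. Then (20) restores the bound $C_2\delta$.

At $S=\mathcal B$ we have $Q^\circ=P'$, so $\mathrm{TV}(P,P')\le C_2\delta$. For larger $\delta$, the lower bound in the theorem is trivial. The upper bound is the data processing inequality. ∎

### S1.7 Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $p_\Xi$ be the joint density of the observed data. Let $\tilde h_n\le h_n$ be the root average squared Hellinger distance between observed laws.

On $\mathcal U=\{\max_i\Delta_i\le\epsilon_n\}$, the Rényi divergence of order two from each true latent law to its counterpart under $\Xi$ is at most $C\epsilon_n^2$. By data processing, $\mathbb E_0[p_{\Xi_0}/p_\Xi]\le e^{Cn\epsilon_n^2}$ on $\mathcal U$. Jensen's inequality gives
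$$\Big(\int_{\mathcal U}\frac{p_\Xi}{p_{\Xi_0}}\,\frac{d\Pi}{\Pi(\mathcal U)}\Big)^{-1}\le\int_{\mathcal U}\frac{p_{\Xi_0}}{p_\Xi}\,\frac{d\Pi}{\Pi(\mathcal U)}.$$
By Markov's inequality and (B1), the posterior denominator $\int(p_\Xi/p_{\Xi_0})\,d\Pi$ exceeds $e^{-(K+C+1)n\epsilon_n^2}$ with probability tending to one.

Take $K'=K+C+2$ in (B2). By Lemma 2 of Ghosal and van der Vaart (2007), for any $\Xi_1$ at $\tilde h_n$-distance $t$ from $\Xi_0$, there is a test of $\Xi_0$ against the ball of radius $t/18$ about $\Xi_1$ whose two errors are at most $e^{-nt^2/2}$.

Cover $\{\Xi\in\Theta_n:\tilde h_n(\Xi_0,\Xi)>L'\epsilon_n\}$ by $e^{O(n\epsilon_n^2)}$ balls of radius $2\epsilon_n$ centered in this set. For large $L'$, the maximum of the corresponding tests has both errors at most $e^{-K'n\epsilon_n^2}$. Combining this with the denominator bound, the bound on $\Pi(\Theta_n^c)$ and Fubini's theorem gives
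$$\mathbb E_0\Pi\big(\tilde h_n(\Xi_0,\Xi)>L'\epsilon_n\mid\mathbf Y\big)\to0.$$

Hellinger distance dominates total variation, so Theorem 3 gives
$$\tilde h_n^2(\Xi_0,\Xi)\ge\frac cn\sum_{i=1}^n\min\{1,\Delta_i(\Xi)^2\}\quad\text{for every }\Xi.$$
The covariance part of $\Delta_i$ does not depend on $i$, and $\epsilon_n\to0$. So the truncation at one can be dropped from that part. ∎

*Proof of Corollary 1.* There are at most $\bar n^2$ free coordinates. Consider two parameters in the support of the prior whose entries are at most $\bar n^2$ in absolute value and differ by at most $\bar n^{-3}$. For every $i$, their latent laws are within $\bar n^{-1}$ in the distance $\Delta$.

Under the untruncated prior, a spike-and-slab coordinate exceeds $\bar n^{-3}$ in absolute value with probability at most $2\bar n^{-3}$. The cube of radius $\bar n^{-3}$ about $\Xi_0$ satisfies the truncation constraint. For large $n$, its mass is at least
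$$(c\bar n^{-6})^s(1-2\bar n^{-3})^{\bar n^2}\ge\bar n^{-7s}.$$
This proves (B1). It also shows that truncation inflates probabilities by a factor of at most $\bar n^{7s}$.

For an integer $K''$, let $\Theta_n$ consist of the parameters in the support whose entries are at most $\bar n^2$ in absolute value, and at most $K''s$ of whose spike-and-slab coordinates exceed $\bar n^{-3}$. The complement of $\Theta_n$ has untruncated mass at most $(2/\bar n)^{K''s}+\bar n^2e^{-\bar n^2}$ within the support. Choosing the large coordinates and gridding them, together with the diagonal entries, at mesh $\bar n^{-3}$ gives a cover of logarithmic size $O(s\log\bar n)$. Taking $K''$ large proves (B2). ∎

### S1.8 Proof of Lemma 1

Let $v$ be the indicator vector of the first half of the coordinates, and let $\mathbf a=(a_k)$. Since $\Sigma=I+\mathbf a\mathbf a^\top$,
$$\frac q2\ge v^\top\Omega v\ge|v|^2-\frac{(v^\top\mathbf a)^2}{|\mathbf a|^2}=\frac q2\cdot\frac{a'^2}{a^2+a'^2}.$$

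The signs are independent given $F$. So $\mathbb E_\vartheta[T\mid F]=g(\Phi(\vartheta+aF),\Phi(a'F))$ for a polynomial $g$ in two variables of degree at most $D$. As $x\to-\infty$,
$$\Phi(ax)^i\,\Phi(a'x)^j=\exp\{-(ia^2+ja'^2+o(1))x^2/2\}.$$
These exponents are distinct because $a^2/a'^2$ is irrational, so the monomials are linearly independent functions of $x$.

Hence $g\mapsto\operatorname{Var}g(\Phi(aF),\Phi(a'F))$ is a positive definite form on the polynomials of degree at most $D$ modulo constants. This finite-dimensional space and this form do not depend on $q$. The derivative $\partial_\vartheta\mathbb ET$ at $\vartheta=0$ is a fixed linear functional on the same space. Therefore
$$(\partial_\vartheta\mathbb ET)^2\le C(a,a',D)\operatorname{Var}\mathbb E[T\mid F]\le C(a,a',D)\operatorname{Var}T.\qquad∎$$
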